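# A Short Proof of the Consistency of Trimmed $k$-means for Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimmed $k$-means is a robust clustering method that has been applied to spatially dependent imaging data. Nguyen et al. state that its estimator is consistent for stationary ergodic or strong-mixing samples. A short proof of this theorem is given, in which the only limit theorem used is the law of large numbers for a single function. The proof bounds the relative error of the objective over the whole parameter space, so the cluster means never have to be confined to a compact set. Continuity of the distribution is not needed, and the convergence is almost sure in the ergodic case. An example shows that the uniform convergence asserted in the original proof can fail.

# 1 Introduction

Trimmed $k$-means [1] fits $k$ cluster means while ignoring the proportion $\alpha$ of the data that lies farthest from them. In [2], the method was applied to time series recorded at the voxels of a zebrafish brain. Neighboring voxels are dependent, so the theory for independent samples does not apply. The main theoretical result of [2] is its Proposition 3, which asserts consistency under ergodic or strong-mixing sampling. Its other two propositions are quoted from earlier work.

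There are two obstacles to a proof. Trimming makes the sample objective discontinuous, and the parameter space is unbounded. The argument in [2] cites a generic uniform law of large numbers (ULLN), in order to obtain uniform convergence of the objective on the whole parameter space, and then cites an M-estimator theorem. That argument is brief, but the uniform convergence can fail under the stated hypotheses (Section 4). We know of no complete proof of the theorem in the literature.

For independent samples, consistency was proved in [3] for ordinary $k$-means and in [1] for trimmed $k$-means. In [4], unequal weights and scatter matrices were allowed, under a strictly positive density. In [5], Bregman divergences were treated, under a density and a moment of order greater than two. This line of argument is based on compactness, and has to control means that drift to infinity. For ergodic samples, a ULLN for Vapnik–Chervonenkis (VC) classes was obtained in [6] and [7], through a recursive construction of weak limits.

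The closest work to ours in method is [8]. It was observed there that the untrimmed $k$-means objective does not converge uniformly, and that its error should instead be measured relative to the population cost. Such a bound was proved for independent data with four moments, using a quadratic envelope, the pseudo-dimension, and chaining. We take the relative error and the envelope from [8]; reweighting by an envelope also appears in [9].

In this article, we prove the theorem in two stages. The first is a ULLN for half-spaces, obtained from one induction on dimension. The second uses the triangle inequality to turn this law into a relative error bound, from which consistency is immediate. No VC theory, generic ULLN, or M-estimator theorem is used. No subsequences are extracted, and no regularity of the trimming threshold or of the population objective has to be established.

Section 2 states the theorem, and Section 3 contains its entire proof. Section 4 gives the counterexample to uniform convergence, and Section 5 concludes. The Appendix treats the variant that trims at a sample quantile.

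# 2 Statistical Model

We use the definitions of [2]. Let $U_1,U_2,\dots\in\mathbb{R}^d$ be identically distributed (ID) copies of $U$. Fix $k\ge1$, $\lambda>0$, and a trimming level $\alpha\in[0,1)$. For $\gamma=(\mu_1,\dots,\mu_k)\in\mathbb{R}^{kd}$, let $D_c(u;\gamma)$ be $k^{-1}$ times the Gaussian density with mean $\mu_c$ and covariance matrix $\lambda\mathbf{I}_d$. Thus

$$\log D_c(u;\gamma)=a-\frac{\|u-\mu_c\|^2}{2\lambda},\qquad a=-\log k-\frac d2\log(2\pi\lambda).\tag{1}$$

The trimming threshold is $R(\gamma)=\inf\{v:\mathbb{P}(\max_cD_c(U;\gamma)\le v)\ge\alpha\}$, and the $c$th cluster is

$$C_c(\gamma)=\left\{u:\ D_c(u;\gamma)=\max_{c'}D_{c'}(u;\gamma),\ \ D_c(u;\gamma)\ge R(\gamma)\right\}.\tag{2}$$

Put $l(u;\gamma)=\sum_{c=1}^k\mathbb{I}\{u\in C_c(\gamma)\}\log D_c(u;\gamma)$. As in [2], a tied point is counted in every cluster that contains it. The sample and population objectives are

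$$\mathcal{L}_n(\gamma)=\frac1n\sum_{i=1}^nl(U_i;\gamma),\qquad\mathcal{L}(\gamma)=\mathbb{E}\,l(U;\gamma).\tag{3}$$

## 2.1 Parameter Estimation

Let $\Gamma$ be the set of $\gamma$ whose means are in lexicographic order. The following result contains [2, Prop. 3].

**Proposition 1.** *Let $U_1,U_2,\dots$ be ID and either stationary ergodic or strong-mixing, with $\mathbb{E}\|U\|^2<\infty$. Suppose that $\gamma_0\in\Gamma$ satisfies*

$$\mathcal{L}(\gamma_0)>\sup_{\gamma\in\Gamma\setminus\mathcal{G}}\mathcal{L}(\gamma)\quad\text{for every open neighborhood }\mathcal{G}\text{ of }\gamma_0\text{ in }\Gamma.\tag{4}$$

*Let $\tilde\gamma_n\in\Gamma$ be estimators with $\mathcal{L}_n(\tilde\gamma_n)\ge\mathcal{L}_n(\gamma_0)$, such as maximizers of $\mathcal{L}_n$ over $\Gamma$. Then $\tilde\gamma_n\to\gamma_0$ in probability. In the stationary ergodic case, the convergence is almost sure.*

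*Remark* 1. The moment condition is the finite covariance condition of [2]. The further assumption there, that $U$ has a continuous distribution, is omitted.

## 2.2 Dependence

The dependence assumption is used only through the ordinary law of large numbers: for each fixed Borel function $f$ with $\mathbb{E}|f(U)|<\infty$,

$$\frac1n\sum_{i=1}^nf(U_i)\to\mathbb{E}f(U).\tag{5}$$

For a stationary ergodic sequence, (5) holds almost surely, by Birkhoff's ergodic theorem.

For an ID sequence with strong-mixing coefficients $m(j)\to0$, stationary or not, (5) holds in $L^1$ and hence in probability. Indeed, if $f$ is an indicator, the average has variance at most $n^{-1}[1+2\sum_{j=1}^{n-1}m(j)]\to0$. Simple functions follow by linearity. The general case follows by approximation, since replacing $f$ by $g$ changes the $L^1$ error by at most $2\mathbb{E}|f(U)-g(U)|$.

Below, limits of random quantities are almost sure in the ergodic case and in probability in the mixing case.

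# 3 Two-stage Proof

## 3.1 Stage 1: Half-spaces

**Proposition 2.** *Let $\nu$ be a finite Borel measure on a finite-dimensional Euclidean space $V$, and let $\epsilon>0$. There is a finite algebra $\mathcal{A}$ of Borel sets such that, for every $v\in V$, some $A,B\in\mathcal{A}$ satisfy*

$$A\subset\{x:v^Tx\ge0\}\subset B,\qquad\nu(B\setminus A)\le\epsilon.$$

*Proof.* We use induction on $\dim V$. For $v=0$, take $A=B=V$. This settles dimension zero, and leaves only unit vectors $v$ to consider.

For each unit vector $w$, choose $\eta_w>0$ so that

$$N_w=\{x:0<|w^Tx|\le\eta_w\|x\|\}$$

has measure at most $\epsilon/2$. This is possible because these sets decrease to the empty set as $\eta_w\downarrow0$. If $\|v-w\|<\eta_w$, then $v^Tx$ and $w^Tx$ have the same nonzero sign outside $N_w\cup w^\perp$.

Finitely many of the balls $\{v:\|v-w\|<\eta_w\}$ cover the unit sphere. For each of their centers $w$, apply the induction hypothesis to the restriction of $\nu$ to $w^\perp$, with $\epsilon/2$. Let $\mathcal{A}$ be generated by the resulting algebras and the corresponding sets $N_w$ and $H_w=\{x:w^Tx>0\}$.

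Given a unit vector $v$, pick such a center with $\|v-w\|<\eta_w$. Let $A'\subset\{x\in w^\perp:v^Tx\ge0\}\subset B'$ be the sets that the induction supplies for the projection of $v$ onto $w^\perp$. Then $A=A'\cup(H_w\setminus N_w)$ and $B=B'\cup H_w\cup N_w$ enclose the half-space, and $B\setminus A\subset(B'\setminus A')\cup N_w$. $\square$

Put $F(u)=1+\|u\|^2$, and define the finite measures

$$\nu(C)=\mathbb{E}\left[F(U)\mathbb{I}_C(U)\right],\qquad\nu_n(C)=\frac1n\sum_{i=1}^nF(U_i)\mathbb{I}_C(U_i).$$

Let $\mathcal{Q}$ be the space of linear functions of $(1,u,\|u\|^2)\in\mathbb{R}^{d+2}$. It contains $F$ and every $\log D_c$. Let $\mathcal{C}$ consist of the intersections of at most $k+1$ sets $\{q\ge0\}$ with $q\in\mathcal{Q}$. We claim that

$$\Delta_n=\sup_{C\in\mathcal{C}}|\nu_n(C)-\nu(C)|\to0.\tag{6}$$

Apply Proposition 2 to the image of $\nu$ under $u\mapsto(1,u,\|u\|^2)$, take preimages, and intersect. This gives a finite, nonrandom algebra $\mathcal{A}$ on $\mathbb{R}^d$ such that each $C\in\mathcal{C}$ lies between two sets $A\subset B$ of $\mathcal{A}$ with $\nu(B\setminus A)\le(k+1)\epsilon$. Hence

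$$\Delta_n\le(k+1)\epsilon+\max_{A\in\mathcal{A}}|\nu_n(A)-\nu(A)|.$$

The maximum tends to zero by (5). Taking $\epsilon=1,1/2,1/3,\dots$ proves (6). These upper bounds are measurable, so in the mixing case (6) holds in outer probability, which is all that we need.

## 3.2 Stage 2: Relative Error

*Proof of Proposition 1.* Fix any $\gamma$. Write $\rho(u)=\min_c\|u-\mu_c\|$ and $s=\rho(0)$. The triangle inequality gives $|\rho(u)-s|\le\|u\|$, and therefore

$$\frac{s^2}{2}-\|u\|^2\ \le\ \rho(u)^2\ \le\ (1+s^2)F(u).\tag{7}$$

We first use the upper bound in (7) to control the error. Let $C=C_c(\gamma)$ and $q=\log D_c$. On $C$ we have $q=a-\rho^2/(2\lambda)$. Thus $|q|\le KF$ on $C$, where $K=b(1+s^2)$ and $b=|a|+1/(2\lambda)$. It follows that

$$q\,\mathbb{I}_C=F\int_0^K\left(\mathbb{I}_{C\cap\{q-tF\ge0\}}-\mathbb{I}_{C\cap\{-q-tF\ge0\}}\right)dt.$$

By (2), $C$ is defined by the $k-1$ inequalities $q-\log D_{c'}\ge0$ and, if $R(\gamma)>0$, by $q-\log R(\gamma)\ge0$. Both sets in the integrand therefore belong to $\mathcal{C}$. By Fubini's theorem, the sample mean of $q\,\mathbb{I}_C$ is within $2K\Delta_n$ of its expectation. Summing over $c$ yields

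$$|\mathcal{L}_n(\gamma)-\mathcal{L}(\gamma)|\le2kb\,(1+s^2)\,\Delta_n.\tag{8}$$

We next use the lower bound in (7). The retained set $S=\bigcup_cC_c(\gamma)=\{\max_cD_c\ge R(\gamma)\}$ has probability at least $1-\alpha$, by the definition of $R(\gamma)$. Also, $l\le k|a|-\mathbb{I}_S\,\rho^2/(2\lambda)$. Taking expectations gives

$$M-\mathcal{L}(\gamma)\ge\beta\,(1+s^2),\qquad\text{where}\quad\beta=\frac{1-\alpha}{4\lambda},\quad M=k|a|+\frac{\mathbb{E}\|U\|^2}{2\lambda}+\beta.\tag{9}$$

Together, (8) and (9) show that $|\mathcal{L}_n-\mathcal{L}|\le\epsilon_n(M-\mathcal{L})$ at every $\gamma$, where $\epsilon_n=2kb\Delta_n/\beta\to0$. Consequently,

$$(1-\epsilon_n)\left[M-\mathcal{L}(\tilde\gamma_n)\right]\le M-\mathcal{L}_n(\tilde\gamma_n)\le M-\mathcal{L}_n(\gamma_0)\le(1+\epsilon_n)\left[M-\mathcal{L}(\gamma_0)\right].\tag{10}$$

Since (4) gives $\mathcal{L}(\tilde\gamma_n)\le\mathcal{L}(\gamma_0)$, we obtain $\mathcal{L}(\tilde\gamma_n)\to\mathcal{L}(\gamma_0)$. By (4) again, $\tilde\gamma_n\to\gamma_0$. $\square$

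*Remark* 2. The conclusion of Stage 1 is known. Uniform laws for half-spaces go back to [10] and [11], and the separate treatment of mass on lower-dimensional subspaces is a classical device; see [12]. Finite approximation of the kind in Proposition 2 is proved for general VC classes in [7]. The passage from it to (6) is the Blum–DeHardt bracketing argument [13]. The direct proof is included so that none of this theory is assumed.

*Remark* 3. If $\alpha>0$, the moment condition can also be dropped. Choose $r$ with $\mathbb{P}(\|U\|>r)<\min\{\alpha,(1-\alpha)/2\}$. Then $\mathbb{P}(\rho(U)>s+r)<\alpha$, so $\rho\le s+r$ on $S$. Thus (6) and (8) hold with $F\equiv1$ and $b=|a|+(1+r^2)/(2\lambda)$. Integrating the lower bound in (7) over $S\cap\{\|u\|\le r\}$ gives $\mathbb{E}[\mathbb{I}_S\,\rho^2]\ge(1-\alpha)s^2/4-r^2$. This yields (9) with different constants.

*Remark* 4. The proof applies to any sampling scheme that satisfies (5). One example is an ID random field on the voxel lattice $\mathbb{Z}^3$, observed at any $n$ distinct sites, whose mixing coefficient between two sites tends to zero uniformly as their distance grows. Each site has a bounded number of others within any fixed distance, so the variance argument of Section 2.2 still applies.

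# 4 Example Application

We now show that Proposition 1 covers cases in which the assertion $\sup_\Gamma|\mathcal{L}_n-\mathcal{L}|\to0$, on which the proof in [2] rests, is false. An untrimmed example of the same kind appears in [8, Sec. 3].

Take $d=k=\lambda=1$ and $\alpha=1/2$, so that $\Gamma=\mathbb{R}$. Let the $U_i$ be independent, with density $1-|u|$ on $[-1,1]$. Then

$$\mathcal{L}(\mu)=\frac a2-\int_0^\infty x\left[\frac12-\mathbb{P}(|U-\mu|\le x)\right]_+dx.$$

The probability in the integrand is even in $\mu$ and nonincreasing in $|\mu|$. For $\mu\ne0$ and all small $x>0$, it is strictly smaller than at $\mu=0$. Hence (4) holds with $\gamma_0=0$, and all hypotheses of [2, Prop. 3] are met.

For $\mu\ge1$, the retained interval is $[0,2\mu]$, so the retained observations are exactly the nonnegative ones. Let $p_n$ be their proportion. On $\mu\ge1$, the difference $\mathcal{L}_n(\mu)-\mathcal{L}(\mu)$ is a polynomial in which $\mu^2$ has coefficient $-(p_n-1/2)/2$. This coefficient cannot vanish when $n$ is odd. Therefore, almost surely,

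$$\sup_{\mu\in\Gamma}|\mathcal{L}_n(\mu)-\mathcal{L}(\mu)|=\infty\quad\text{for every odd }n.$$

In particular, the quadratic growth in $s$ allowed by (8) cannot be reduced.

# 5 Conclusions

The consistency theorem of [2] holds as stated, although the uniform convergence claimed in its original proof does not. The sampling error is at most a vanishing multiple of $1+s^2$, where $s$ is the distance from the origin to the nearest mean. The population cost $M-\mathcal{L}$ is at least a fixed multiple of the same quantity. Comparing the two proves the theorem, with no separate treatment of distant means, coincident means, or mass on cluster boundaries.

# Appendix

## Trimming at the Sample Quantile

The objective (3), like that of [2], uses the population threshold $R(\gamma)$. The TCLUST algorithm [4] instead retains the $\lfloor n(1-\alpha)\rfloor$ observations closest to the means. The same proof covers the criterion that this algorithm seeks to optimize. Nothing here is needed for Proposition 1.

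Let $W_n(\gamma)$ be $n^{-1}$ times the sum of the $\lfloor n(1-\alpha)\rfloor$ smallest values of $\rho(U_i)^2$. Its population version is $W(\gamma)=\int_0^{1-\alpha}Q_\gamma(p)\,dp$, where $Q_\gamma$ is the quantile function of $\rho(U)^2$.

**Proposition 3.** *Proposition 1 remains true when $\mathcal{L}_n$ and $\mathcal{L}$ are replaced throughout by $-W_n$ and $-W$.*

*Proof.* For a random variable $X\ge0$ with quantile function $Q$, and for $h\in[0,1]$,

$$\int_0^hQ(p)\,dp=\int_0^\infty[h-\mathbb{P}(X\le x)]_+\,dx=\sup_{t\ge0}\left\{\mathbb{E}\min(X,t)-(1-h)t\right\}.\tag{11}$$

This is a form of the variational formula of [14]. The first equality is Fubini's theorem. The second holds because the expression in braces is the integral over $[0,t]$ of the nonincreasing function $h-\mathbb{P}(X\le x)$.

The function $g=\min(\rho^2,t)$ satisfies $0\le g\le(1+s^2)F$, and

$$\{g\ge xF\}=\{t-xF\ge0\}\cap\bigcap_{c=1}^k\{\|u-\mu_c\|^2-xF\ge0\}\in\mathcal{C}.$$

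Writing $g=F\int_0^{1+s^2}\mathbb{I}\{g\ge xF\}\,dx$, we see that its sample mean is within $(1+s^2)\Delta_n$ of its expectation. Apply (11) to the sample and to the population, with $h=h_n=\lfloor n(1-\alpha)\rfloor/n$. We also have $Q_\gamma\le(1+s^2)Q_F$, where $Q_F$ is the quantile function of $F(U)$. Hence

$$|W_n(\gamma)-W(\gamma)|\le(1+s^2)\left[\Delta_n+\int_{h_n}^{1-\alpha}Q_F(p)\,dp\right].$$

The bracket tends to zero, since $Q_F$ is integrable. This replaces (8).

Next, $\min(\rho(u)^2,s^2)\ge s^2-2s\|u\|$. Taking $t=s^2$ in (11) gives $W(\gamma)\ge(1-\alpha)s^2-2s\,\mathbb{E}\|U\|$. Thus $M'+W(\gamma)\ge(1-\alpha)(1+s^2)/2$ for a constant $M'$ that does not depend on $\gamma$. This replaces (9), and the comparison (10) completes the proof. $\square$
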